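# THE COMMUNICATION COST OF ABSOLUTE ERROR IN ONE-SHOT FEDERATED TIME SERIES FORECASTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lag summaries let a federation fit a linear forecaster in one round with messages linear in the input length, but they are tied to squared error. We determine what absolute error costs. Suppose that each client holds a $C$-channel series whose filtered versions have $L_q$-to-$L_2$ ratio at most $K$, for some $q>2$. For input length $L$, horizon $H=O(L)$ and excess error $\varepsilon$, the optimal upload is
$$\widetilde\Theta\big(C^2L\,(K/\varepsilon)^{2q/(q-2)}\big)\ \text{bits per client},$$
throughout the range in which this is below the dense size $C^2L^2$. Under bounded kurtosis the cost is thus linear in $L$ and quartic in $1/\varepsilon$. Our protocol sends a lag profile and a few random segments whose unusually strong frequencies are flagged. One upload serves every convex Lipschitz loss, forecast step and weighting of the clients. The guarantee needs no stationarity, mixing, conditioning or similarity between clients. The matching lower bound holds for all randomized one-shot protocols. It also shows that, without a tail condition, absolute error requires $\Omega(C^2L^2)$ bits at constant accuracy, whereas squared error remains linear in $L$.

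## 1 INTRODUCTION

One-shot federated learning (FL) fits a shared model from a single message per client. For general convex problems in dimension $d$, this can require $\Omega(d^2)$ bits (Arjevani & Shamir, 2015). Forecasting has additional structure, because its examples are overlapping windows of one series. FedTinyTS (Anonymous, 2027) uses this structure to replace dense moment matrices by $L+H+2$ numbers, with little measured loss in mean squared error (MSE).

That work leaves two problems open. The first is to optimize mean absolute error (MAE) within a comparable budget. The second is to use dependence between channels. The first cannot be solved by refining the moment equations, since second moments do not determine MAE. General methods for absolute-error regression retain about $d/\varepsilon^2$ rows of length $d=CL$, which brings the quadratic cost back. The underlying question is whether the saving comes from temporal structure or only from the algebra of squared error.

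A linear-size message for general losses has to meet three needs. **(1) Geometry.** The server must be able to measure distances between forecasters, however ill conditioned the data are. **(2) Informative samples.** A segment of $O(L+H)$ observations contains $L$ windows. It must be nearly as useful as $L$ independent windows, even if the series never mixes. **(3) Control of bursts.** A rare, strong oscillation must not dominate the fit.

Our protocol meets them in three phases. **Phase 1: Local Compression** collects a lag profile and random segments. **Phase 2: Spectral Screening** flags the frequencies at which a segment is unusually strong. **Phase 3: Communication-Free Global Solve** runs a preconditioned subgradient method at the server, with the flagged frequencies removed from each gradient. We make three contributions.

- We give a one-shot protocol with an upload nearly linear in $L+H$ for every convex Lipschitz loss, including MAE, quantile and Huber losses. Its forecaster uses all channels (Theorem 1).
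- We prove a lower bound that matches it, up to logarithms, simultaneously in input length, channel count, tail constant and accuracy (Theorem 2).
- We show that a tail condition is necessary. For unrestricted series, MAE costs as much as sending dense moment matrices (Corollary 2).

## 2 RELATED WORK

**General FL and sketching.** Lewis-weight sampling preserves an $\ell_1$ regression objective using $\widetilde O(d/\varepsilon^2)$ rows (Cohen & Peng, 2015). Preserving all of its values requires $\Omega(d^2)$ bits (Li et al., 2021). This bound and that of Arjevani & Shamir (2015) concern unstructured inputs. Such bounds need not transfer to windows of a series, as squared error shows. Distributed quantile regression attains short messages by using several rounds and statistical assumptions (Tan et al., 2022).

**FL for forecasting.** FedRidge aggregates dense moments (Alsulaimawi, 2026). FedTinyTS compresses them and bounds the resulting parameter error under conditioning assumptions. Shi & Woodruff (2019) use Toeplitz structure to accelerate $\ell_p$ regression, but their sampled rows still occupy quadratic space. For one-shot MAE forecasting with heterogeneous clients, we know of no earlier guarantee with a nearly linear upload and no earlier superlinear lower bound.

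**Ideas used here.** Recovering a window Gram matrix from lag sums and boundary values is classical (Morf et al., 1977). So is the low dimension of signals concentrated in both time and frequency (Slepian, 1978). Stochastic subgradient methods can optimize without approximating the objective uniformly (Shalev-Shwartz et al., 2009), and clipping is a standard treatment of heavy tails (see Das et al., 2024). Our lower bound follows the matrix-and-column scheme of Arjevani & Shamir (2015). Its division into rare coordinates that identify a row and common coordinates that store information is adapted from Chierichetti et al. (2026), who study a sketching problem of Liberty et al. (2016). The new steps are the screening estimate for overlapping windows and the encoding of a hard regression problem in a stationary series with controlled moments.

## 3 PROPOSED METHOD

Each of $N$ clients holds a series $x_1,\dots,x_{n+L+H-1}\in[-1,1]^C$ with entries in $2^{-b}\mathbb Z$, where $b\ge1$. The window count $n$ may vary between clients and is known to the server. We assume $n\ge L$, since a shorter series can be sent whole. We omit the client index when discussing one client.

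The input of window $t$ is $u_t=(x_t,\dots,x_{t+L-1})\in\mathbb R^d$, with $d=CL$. Its target $y_t$ is one channel of $x_{t+L-1+h}$, where $1\le h\le H$. For probability weights $w_i$ and a convex 1-Lipschitz loss $\ell$, set
$$R(\theta)=\sum_i\frac{w_i}{n_i}\sum_{t=1}^{n_i}\ell(y_{i,t}-\theta^\top u_{i,t}),$$
$$S(\theta)^2=\sum_i\frac{w_i}{n_i}\sum_{t=1}^{n_i}(y_{i,t}-\theta^\top u_{i,t})^2+\lambda(1+|\theta|^2),\qquad\lambda=4^{-b}.$$
Thus $S$ is the pooled root mean squared error, plus a term at the scale of the data's rounding noise. We write $|\cdot|$ for the Euclidean norm, $|a|_P^2=a^\top Pa$, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable.

Let $n'=n-L+1$. For $1\le s\le n'$, *segment* $s$ is $(x_s,\dots,x_{s+2L+H-2})$. It contains windows $s,\dots,s+L-1$ and all their targets. Its input part is $v_s=(x_s,\dots,x_{s+2L-2})$.

**Assumption 1 (Moment equivalence).** *There are $q>2$ and $K\ge1$ such that, for each client, $s$ uniform on $\{1,\dots,n'\}$ and every real vector $f$,*
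$$\|f^\top v_s\|_q^2\le K^2\big(\|f^\top v_s\|_2^2+\lambda|f|^2\big).\tag{1}$$

For $q=4$ this is a kurtosis bound on filtered versions of the observed series. Gaussian laws satisfy the same inequality with $K=O(\sqrt q)$, whatever their spectrum. Given $\varepsilon\in(0,1)$, put
$$p=\frac{2q}{q-2},\qquad k=b+\lceil2\log_2(2CL)\rceil,\qquad r=5kC,$$
$$\eta=\frac\varepsilon9,\qquad\tau^2=r\eta^2(K/\eta)^p,\qquad m=\lceil4\tau^2/\eta^2\rceil.\tag{2}$$

### 3.1 PHASE 1: LOCAL COMPRESSION

The client computes its lag profile
$$\Gamma(j)=\frac1n\sum_{t=1}^nx_tx_{t+j}^\top,\qquad0\le j<L+H,$$
and rounds each entry to within $\lambda/(2d+2)$. It uploads this profile, its first and last segments, and $m$ segments drawn independently and uniformly.

Windows inside a segment are weighted by a taper $\phi$. To form it, convolve $k$ copies of the indicator of $\{0,\dots,\lceil L/k\rceil-1\}$ and normalize so that $\sum_t\phi_t^2=1$. Its support lies in $\{0,\dots,L-1\}$. For any sequence $\beta_t$,
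$$\frac1n\sum_{t=1}^n\beta_t=\sum_{t=1}^ne_t\beta_t+\rho\,\mathbb E_s\sum_{t=0}^{L-1}\phi_t^2\beta_{s+t},\qquad\rho=\frac{n'}n,\quad e_t=\frac1n\Big(1-\sum_{s=1}^{n'}\phi_{t-s}^2\Big).\tag{3}$$
Here $0\le e_t\le1/n$, and $e_t=0$ for $L\le t\le n'$. The two end segments therefore contain every window with a nonzero boundary weight.

### 3.2 PHASE 2: SPECTRAL SCREENING

For each of the $L$ frequencies $\omega\in(2\pi/L)\mathbb Z_L$, define a linear map $F_\omega$ by
$$F_\omega v_s=L^{-1/2}\sum_{t=0}^{L-1}\phi_te^{-\mathrm i\omega t}u_{s+t}\in\mathbb C^d.$$
The client compares this vector with its usual size, using
$$\Sigma=\mathbb E_sv_sv_s^\top+\lambda I,\qquad G_\omega=F_\omega\Sigma F_\omega^*+\frac\lambda LI,\qquad\Lambda_\omega(s)=|G_\omega^{-1/2}F_\omega v_s|^2.$$
It flags $\omega$ in a sampled segment $s$ when $\Lambda_\omega(s)>\tau^2$. The flags add $L$ bits per segment to the same upload. The matrices $G_\omega$ stay on the client.

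Let $\Pi_s$ be the orthogonal projection of length-$L$ vectors onto the unflagged Fourier modes. It is real, because $\Lambda_{-\omega}=\Lambda_\omega$. Let $Z_s$ be the $L\times d$ matrix with rows $\phi_tu_{s+t}^\top$.

### 3.3 PHASE 3: COMMUNICATION-FREE GLOBAL SOLVE

Write $S(\theta)=|(-\theta,1)|_Q$, where $Q$ is the pooled second-moment matrix of $(u,y)$ plus $\lambda I$. From the profiles and end segments, the server builds a matrix $\widehat Q$ with $Q\preceq\widehat Q\preceq2Q$ (Lemma 1). Let $\widehat P$ be its input block. Given an error scale $\sigma$, the server works in the ellipsoid
$$\mathcal E=\{\theta:|(-\theta,1)|_{\widehat Q}\le\sqrt2\,\sigma\}.$$

Fix a subgradient $\ell'$ of the loss. One segment $s$ of a client gives the estimate
$$g(\theta;s)=-\sum_te_t\,\ell'(y_t-\theta^\top u_t)\,u_t-\rho Z_s^\top\Pi_sz,\qquad z_t=\phi_t\,\ell'(y_{s+t}-\theta^\top u_{s+t}).\tag{4}$$
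The residuals in (4) use the unscreened data. Starting from any $\theta_1\in\mathcal E$, step $j$ uses the $j$th sampled segment of every client:
$$g_j=\sum_iw_i\,g^{(i)}(\theta_j;s_{ij}),\qquad\theta_{j+1}=\operatorname{Proj}_{\mathcal E}\Big(\theta_j-\frac{\sigma}{\tau\sqrt m}\widehat P^{-1}g_j\Big).$$
The projection is taken in $|\cdot|_{\widehat P}$. The output is $\widehat\theta=m^{-1}\sum_{j\le m}\theta_j$, or zero if $\mathcal E$ is empty.

## 4 PERFORMANCE GUARANTEES

### 4.1 EVALUATION CRITERION

In a one-shot protocol, each client sends one message, computed from its own series and from private or shared random bits. A *query* specifies the weights, the target, the loss and a scale $\sigma>0$. The protocol is *$\varepsilon$-accurate* if, for every query, its output satisfies
$$\mathbb E\,R(\widehat\theta)\le R(\theta)+\varepsilon\sigma\qquad\text{for all }\theta\text{ with }S(\theta)\le\sigma.\tag{5}$$
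The expectation is over the protocol's randomness only. Excess error is thus measured in units of a bound on the competitor's root mean squared error.

### 4.2 COMMUNICATION COST

**Theorem 1 (Linear-size upload).** *Under Assumption 1, the protocol of Section 3 is $\varepsilon$-accurate for any number of clients. Each client sends*
$$O\Big(C^2(L+H)\,(9K/\varepsilon)^p\,\big(b+\log(2CL)\big)^2\Big)\ \text{bits}.$$

The messages do not depend on the query. The server can fit another quantile, or personalize by changing the weights, without a further upload.

In a large federation of comparable clients, the random segments can be divided among them. Let $P_i=n_i^{-1}\sum_tu_{i,t}u_{i,t}^\top+\lambda I$ and $P=\sum_iw_iP_i$.

**Corollary 1 (Many clients).** *Suppose also that $w_i=1/N$ and $P_i\preceq\Delta P$ for all $i$. Then $\lceil\Delta m\rceil$ random segments in total suffice for (5). If $N\ge\Delta m$, the mean upload is $O(C^2(L+H))$ numbers of $O(k)$ bits each.*

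For one channel, this is the order of the FedTinyTS upload. A variant of the protocol covers series with arbitrary tails.

**Proposition 1 (Unrestricted series).** *Without Assumption 1, $O(C^2L(L+H)k/\varepsilon^2)$ bits per client suffice for $\varepsilon$-accuracy.*

### 4.3 OPTIMALITY

**Theorem 2 (Lower bound).** *For every $q>2$ there are positive constants $c,c_0,K_0,\varepsilon_0$ with the following property. Let $C,H\ge1$, $L\ge4$, $K\ge K_0$, $\varepsilon\le\varepsilon_0$ and $b\ge c_0\log(L/\varepsilon)$. Every one-shot protocol that is $\varepsilon$-accurate on all series satisfying Assumption 1 needs messages of at least*
$$\frac{c\,C^2L}{\ln(1/\varepsilon)}\,\min\bigg\{L,\ \Big(\frac K{\varepsilon\sqrt{\ln(1/\varepsilon)}}\Big)^p\bigg\}\ \text{bits}.$$
*This holds for two equally weighted clients and a single one-step MAE query known in advance. It also holds if (5) is replaced by $\mathbb ER(\widehat\theta)\le(1+\varepsilon)\min R$.*

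Theorems 1 and 2 and Proposition 1 together give the optimal cost. Below, $\widetilde\Theta$ hides powers of $b$ and constants depending on $q$.

**Corollary 2 (Optimal upload).** *In the setting of Theorem 2, let $H=O(L)$ and $b\ge c_0\log(CL/\varepsilon)$.*

1. *If $(K/\varepsilon)^p\le L$, the optimal upload is $\widetilde\Theta(C^2L(K/\varepsilon)^p)$.*
2. *For fixed $\varepsilon\le\varepsilon_0$, it is $\widetilde\Theta(C^2L\min\{K^p,L\})$ for every $K\ge K_0$. For unrestricted series it is $\widetilde\Theta(C^2L^2)$.*

Squared error has no such transition. By identity (6) below, $O(C^2(L+H)(b+\log n))$ bits determine its objective exactly for every series.

## 5 CONCLUSION

Temporal structure makes one-shot forecasting cheap for every convex Lipschitz loss, provided that filtered versions of the series have controlled tails. As the tails become heavier, the cost of MAE rises from linear to quadratic in $L$ at the rate given by Corollary 2.

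Several limits remain. The bounds differ by a factor of about $H/L$ when $H\gg L$, and by up to about $\varepsilon^{-2}$ once the cost reaches the dense size. We count uploads only. The hard series are long and strongly seasonal. The constants are not optimized, and we report no experiments. Finally, the protocol transmits raw segments and provides no privacy guarantee.

## A THEORETICAL ANALYSIS OF THE PROTOCOL

### A.1 INFORMATION CONTENT OF THE LAG PROFILE

**Lemma 1 (Moment recovery).** *The server can compute $\widehat Q$ with $Q\preceq\widehat Q\preceq2Q$.*

*Proof.* For $0\le j\le j'<L+H$,
$$\sum_{t=1}^nx_{t+j}x_{t+j'}^\top=n\Gamma(j'-j)+\Big(\sum_{t=n+1}^{n+j}-\sum_{t=1}^{j}\Big)x_tx_{t+j'-j}^\top.\tag{6}$$
The last two sums involve only the end segments. The server therefore knows the pooled moment matrix of $(u,y)$ to within $\lambda/(2d+2)$ per entry, and hence to within $\lambda/2$ in operator norm. Adding $\frac32\lambda I$ to its estimate gives $Q\preceq\widehat Q\preceq Q+\lambda I\preceq2Q$. ∎

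### A.2 EFFECTIVE DIMENSION AT ONE FREQUENCY

**Lemma 2 (Local dimension).** *For every series and every $\omega$, $\operatorname{Tr}(G_\omega^{-1}F_\omega\Sigma F_\omega^*)\le r$.*

Although $F_\omega v_s$ has $CL$ coordinates, only $O(kC)$ directions matter at the precision of the data.

*Proof.* Let $\Phi$ be the $L\times(2L-1)$ matrix with entries $\Phi_{jl}=\phi_{l-j}$. Up to diagonal unitary factors on both sides, $F_\omega$ equals $L^{-1/2}\Phi\otimes I_C$.

The matrix $\Phi$ is a submatrix of the $2L\times2L$ circulant generated by $\phi$. The singular values of this circulant are $|\widehat\phi(\pi j/L)|$ for $-L<j\le L$. Put $l_0=\lceil L/k\rceil$. Since $\widehat\phi(0)=\sum_t\phi_t\le\sqrt L$, for $j\neq0$ we have
$$|\widehat\phi(\pi j/L)|\le\sqrt L\,\bigg|\frac{\sin(l_0\pi j/2L)}{l_0\sin(\pi j/2L)}\bigg|^k\le\sqrt L\,\Big(\frac L{l_0|j|}\Big)^k\le\sqrt L\,\Big(\frac k{|j|}\Big)^k.$$
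This is at most $2^{-k}\sqrt L$ when $|j|\ge2k$. Hence at most $4kC$ singular values of $F_\omega$ exceed $2^{-k}$.

The data are bounded by one, so $\Sigma\preceq2CL\cdot I$. All but $4kC$ eigenvalues $\mu_j$ of $F_\omega\Sigma F_\omega^*$ are therefore at most $2CL\,4^{-k}$. Consequently
$$\sum_{j=1}^{CL}\frac{\mu_j}{\mu_j+\lambda/L}\le4kC+2C^2L^3\,4^{b-k}\le4kC+1\le r.\qquad∎$$

### A.3 SIZE AND BIAS OF A SCREENED SEGMENT

**Lemma 3 (Screening).** *For client $i$ and every $a\in\mathbb R^d$,*
$$\rho\,|\Pi_sZ_sa|^2\le2\tau^2|a|_{P_i}^2\quad\text{for all }s,\qquad\rho\,\mathbb E_s|(I-\Pi_s)Z_sa|^2\le2\eta^2|a|_{P_i}^2.$$

The retained part is bounded in all directions at once, and the removed part is small on average in each direction.

*Proof.* Parseval's identity gives
$$\sum_\omega F_\omega vv^\top F_\omega^*=\sum_{t=0}^{L-1}\phi_t^2\,u_t(v)u_t(v)^\top$$
for every real $v$, where $u_t(v)$ is its window at offset $t$. Summing over a basis gives $\sum_\omega F_\omega F_\omega^*=I$. These identities and (3) imply
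$$\rho\sum_\omega G_\omega=\rho\,\mathbb E_s\sum_t\phi_t^2u_{s+t}u_{s+t}^\top+2\rho\lambda I\preceq2P_i.\tag{7}$$

The unitary Fourier coefficient of $Z_sa$ at $\omega$ is $a^\top F_\omega v_s$. By Cauchy–Schwarz,
$$|a^\top F_\omega v_s|^2\le\Lambda_\omega(s)\,a^\top G_\omega a.$$
Summing over unflagged frequencies and using (7) proves the first bound.

For the second bound, let $A$ be any complex matrix. Apply (1) to the real and imaginary parts of its rows, and use the triangle inequality in $L_{q/2}$. This gives
$$\big\||Av_s|^2\big\|_{q/2}\le K^2\operatorname{Tr}(A\Sigma A^*).$$
Taking $A=G_\omega^{-1/2}F_\omega$ yields $\|\Lambda_\omega\|_{q/2}\le K^2r$, by Lemma 2. Taking $A=a^\top F_\omega$ yields $\|a^\top F_\omega v_s\|_q^2\le K^2a^\top G_\omega a$. The Hölder and Markov inequalities now give
$$\mathbb E\big[|a^\top F_\omega v_s|^2\,\mathbf 1\{\Lambda_\omega>\tau^2\}\big]\le K^2\Big(\frac{K^2r}{\tau^2}\Big)^{(q-2)/2}a^\top G_\omega a=\eta^2a^\top G_\omega a.$$
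The equality uses (2) and $p-2=4/(q-2)$. Sum over $\omega$ and apply (7). ∎

### A.4 ACCURACY OF THE GLOBAL SOLVE

*Proof of Theorem 1.* Fix $\theta$ with $S(\theta)\le\sigma$. Lemma 1 gives $\theta\in\mathcal E$ and $P\preceq\widehat P$. The diameter of $\mathcal E$ in $|\cdot|_{\widehat P}$ is at most $2\sqrt2\,\sigma\le3\sigma$. Also,
$$\sum_iw_i|a|_{P_i}\le|a|_P\le|a|_{\widehat P}.\tag{8}$$

In (4) we have $|z|\le1$. The boundary term has inner product at most $n^{-1}\sum_t|a^\top u_t|\le|a|_{P_i}$ with $a$. Since $\tau\ge1$ and $\rho\le1$, Lemma 3 gives
$$|a^\top g^{(i)}|\le(1+\sqrt2\,\tau)|a|_{P_i}\le3\tau|a|_{P_i}.\tag{9}$$
By (8), $|g_j|_{\widehat P^{-1}}\le3\tau$.

The segments used at step $j$ are independent of $\theta_j$. Let $\bar g_j$ be the conditional mean that $g_j$ would have, given $\theta_j$, if each $\Pi_s$ were replaced by $I$. By (3), $\bar g_j$ is a subgradient of $R$ at $\theta_j$. Lemma 3 and (8) give
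$$\big|\mathbb E[g_j\mid\theta_j]-\bar g_j\big|_{\widehat P^{-1}}\le\sqrt2\,\eta.\tag{10}$$

Projection onto $\mathcal E$ does not increase the distance to $\theta$. For any step size $\xi$, expanding $|\theta_{j+1}-\theta|_{\widehat P}^2$ and summing over $j$ therefore yields
$$\frac1m\sum_{j=1}^mg_j^\top(\theta_j-\theta)\le\frac{9\sigma^2}{2\xi m}+\frac\xi{2m}\sum_{j=1}^m|g_j|_{\widehat P^{-1}}^2.\tag{11}$$
For $\xi=\sigma/(\tau\sqrt m)$, the right side is at most $9\sigma\tau/\sqrt m\le4.5\,\eta\sigma$. By convexity and (10),
$$\mathbb ER(\widehat\theta)-R(\theta)\le\frac1m\sum_j\mathbb E\,\bar g_j^\top(\theta_j-\theta)\le(4.5+3\sqrt2)\,\eta\sigma\le\varepsilon\sigma.$$

The lag profile takes $O(C^2(L+H)k)$ bits. Each of the $m+2$ segments takes $O(C(L+H)b)$ bits, including its flags. Finally, $m=O(kC(9K/\varepsilon)^p)$. ∎

*Proof of Corollary 1.* Use $\lceil\Delta m\rceil$ steps. Shared randomness assigns an independent uniform client to each step, and that client alone supplies the segment and the estimate (4). The conditional mean of the gradient is unchanged. By (9), its $\widehat P^{-1}$-norm is at most $3\tau\sqrt\Delta$. Optimizing $\xi$ in (11) gives the same error bound. ∎

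*Proof of Proposition 1.* Replace the random segments by $m=\lceil9d/\varepsilon^2\rceil$ uniformly sampled windows with their targets. The usual one-window subgradient is unbiased. By Cauchy–Schwarz, its weighted average $g$ over the clients satisfies
$$\mathbb E|g|_{\widehat P^{-1}}^2\le\sum_iw_i\,\mathbb E\,u_i^\top P_i^{-1}u_i\le d.$$
Taking $\xi=3\sigma/\sqrt{dm}$ in (11) bounds the expected error by $3\sigma\sqrt{d/m}\le\varepsilon\sigma$. Each window takes $O(C(L+H)b)$ bits. ∎

## B THEORETICAL ANALYSIS OF THE LOWER BOUND

Client 1 will store a sign matrix in the amplitudes of its seasonal components, and client 2 will select one column. Every accurate forecaster will be correlated with that column.

Symbols other than $C,L,H,b,\lambda,q,p,K,\varepsilon,R,S$ are local to this appendix. We write $c_q$ for constants that depend only on $q$. We use two standard inequalities.

- If $X_j$ are independent and centered with $|X_j|\le a_j$, then $\|\sum_jX_j\|_q\le c_q|a|$. This follows from Hoeffding's inequality.
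- For independent uniform signs $g_j$ and real $a_j$, $\mathbb E|\sum_ja_jg_j|\ge|a|/\sqrt2$ (Szarek, 1976).

### B.1 THE HARD SERIES

Fix an integer $1\le m\le L/4$ and a number $0<\alpha\le320^{-2}$. Put
$$B=\sqrt{3\ln(1/\alpha)}>5.8,\qquad\mu=\frac{\mathbb E|g_1+\dots+g_C|}{\sqrt C},\qquad\kappa=\frac\mu{9\pi}\in\Big[\frac1{40},\frac1{28}\Big],$$
$$\eta=\frac{\kappa\alpha}{80B\sqrt m},\qquad\delta=\frac\eta{16B\sqrt L},\qquad\gamma=\frac1{15L}.$$
Assume that $2^{-b}\le\gamma\delta\eta/8$.

We use frequencies $\omega_k=2\pi k/L$ for $0\le k\le\lfloor L/2\rfloor$, and channels $1\le\nu\le C$. The frequencies with $1\le k\le m$ are called *keys*. Let $J$ be the set of pairs $(k,\nu)$ for which $k$ is not a key. Then $|J|\ge CL/4$.

Client 1 holds vectors $M_{j,k}\in\{\pm1\}^C$ for $j\in J$ and $1\le k\le m$. Column $j$ is $M_j=(M_{j,k})_{k\le m}\in\{\pm1\}^{mC}$, and $\overline M_j=M_j/\sqrt{mC}$ is its normalization. Client 2 holds one index $j\in J$.

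We first define two random processes. Draw independently a regime $T$, uniform signs $g_{k\nu}$, uniform phases $\psi_k$, and uniform offsets $U_0,\dots,U_{L-1}\in\mathbb Z_6$. Write $g_k=(g_{k\nu})_\nu$ and $\psi_k(t)=\psi_k+\omega_kt$. Set
$$X_{t,\nu}=\sum_kA_{k\nu}\,g_{k\nu}\cos\psi_k(t),\qquad\xi_t=\chi_t\,\zeta\big(\lfloor t/L\rfloor+U_{t\bmod L}\big).$$
The pattern $\zeta$ is either the 2-periodic sequence $\zeta_2=(-\frac12,\frac12)$ or the 3-periodic sequence $\zeta_3=(-1,0,1)$. For $s\in\{-1,0,1\}$, let
$$a(s)=1/\sin(\pi/4+s\pi/12)\in[1,2].$$
The remaining choices are as follows, with $\operatorname{sgn}0=0$.

| Case | Key amplitudes | Amplitude at $j'\in J$ | $\chi_t$ | $\zeta$ |
|---|---|---|---|---|
| Client 1, $T=0$, probability $\frac12$ | all $m^{-1/2}$ | $0$ | $B$ | $\zeta_2$ |
| Client 1, $T=k$, probability $\frac1{2m}$ for each key $k$ | $\alpha$ at key $k$, otherwise $0$ | $a(\operatorname{sgn}M_{j',k}^\top g_k)$ | $\operatorname{sgn}\cos\psi_k(t)$ | $\zeta_3$ |
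| Client 2, holding $j=(k,\nu)$ | $0$ | $18$ | $18g_{k\nu}\cos\psi_k(t)$ | $\zeta_3$ |

Add $\delta\xi_t$ to the first channel of $X_t$ and multiply by $\gamma$. The result lies in $[-1,1]^C$, because $|X_{t,\nu}|\le13.5L$ and $|\xi_t|\le4B$. Round each entry independently and without bias to a neighboring point of $2^{-b}\mathbb Z$. This defines $x_t$. The process is stationary, since a time shift only rotates the phases and permutes and translates the offsets.

### B.2 THE MOMENT CONDITION

**Lemma 4 (Tails of the hard processes).** *Both processes satisfy (1), for filters of any length, with constant at most $c_q(1+\alpha m^{1/p})$.*

Regime $0$ supplies variance at every key, so that the rare regimes raise the moment ratio only slightly.

*Proof.* Reveal the regime and phases first. Then reveal, in order, the key signs, the other signs, the offsets and the rounding errors. The output of a filter $f$ is
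$$\gamma(W_{\rm key}+W_J+\delta W_\xi)+W_{\rm round},$$
with one term for each of the last four stages. Given the preceding stages, each term is a sum of independent centered bounded variables. In particular, the four terms are orthogonal, so it suffices to bound them separately.

The first two terms have the form $\sum A_{k\nu}g_{k\nu}\operatorname{Re}(\widehat f_{k\nu}e^{\mathrm i\psi_k})$. The amplitudes are independent of the phases. Hence
$$\|W\|_q^2\le c_q\sum\|A_{k\nu}\|_q^2\,|\widehat f_{k\nu}|^2,\qquad\|W\|_2^2=\frac12\sum\|A_{k\nu}\|_2^2\,|\widehat f_{k\nu}|^2.$$
On $J$, we have $\|A\|_q\le3\|A\|_2$ for both clients. Client 2 has no key term. At a key of client 1,
$$\frac{\|A\|_q}{\|A\|_2}\le\frac{m^{-1/2}+\alpha m^{-1/q}}{(2m)^{-1/2}}=\sqrt2\,(1+\alpha m^{1/p}),$$
because $1/2-1/q=1/p$.

Next, group the terms of $W_\xi$ by $t\bmod L$. Conditionally, the groups are independent and centered, and each is uniform on a list of two or three values. The squared maximum of a group is thus at most three times its conditional variance. Moreover, the conditional variance of $W_\xi$ is almost surely at most $2\mathbb EW_\xi^2$. For client 1 this holds because it depends only on whether $T=0$. For client 2 it holds because $\chi_t^2\le2\mathbb E\chi_t^2$. Therefore $\|W_\xi\|_q\le c_q\|W_\xi\|_2$.

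Finally, $\|W_{\rm round}\|_q\le c_q2^{-b}|f|$. Adding the four bounds proves the lemma. ∎

### B.3 REDUCTION TO A REGRESSION PROBLEM

The task is to predict $x_{0,1}$ from $x_{-L},\dots,x_{-1}$. Write a forecaster as $\theta=\theta_0+\delta\vartheta$, where $\theta_0$ returns $x_{-L,1}$. Let $\vartheta_{s,\nu}$ be the coefficient of $x_{-s,\nu}$ in $\vartheta$, and define
$$c_{k\nu}=\sum_{s=1}^L\vartheta_{s,\nu}e^{-\mathrm i\omega_ks}.$$
Every real array $c$ arises from a real $\vartheta$, and Parseval's identity gives $|\vartheta|\le|c|$. Put
$$Y=\xi_0-\xi_{-L}=\chi_0D,\qquad\widehat Y(c)=\sum_{k,\nu}A_{k\nu}g_{k\nu}\operatorname{Re}(c_{k\nu}e^{\mathrm i\psi_k}).$$
Given the regime, $D$ is independent of the signs and phases. It is uniform on the list $(1,-1)$ for $\zeta_2$ and on the list $(1,1,-2)$ for $\zeta_3$.

**Lemma 5 (Finite realization).** *There are deterministic series of one common length, one for each $M$ and one for each $j$, with the following properties. They satisfy Assumption 1 with constant $c_q(1+\alpha m^{1/p})$. For every $\theta$ and $l\in\{1,2\}$, the empirical $L_l$ norm of the forecast residual, divided by $\gamma\delta$, is within $\eta(1+|c|)$ of $\|Y-\widehat Y(c)\|_l$.*

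Seasonal differencing removes the periodic part from the target while leaving it available in the inputs.

*Proof.* Since $X$ has period $L$, the residual of the process before rounding is
$$\gamma\delta\Big(Y-\widehat Y(c)-\delta\sum_s\vartheta_{s,1}\xi_{-s}\Big).$$
The last term in parentheses has magnitude at most $4B\delta\sqrt L\,|c|=\eta|c|/4$. The rounding errors contribute an $L_2$ norm of at most
$$2^{-b}\sqrt{1+|\theta|^2}\le2^{1-b}(1+|c|)\le\gamma\delta\eta(1+|c|)/4.\tag{12}$$
The claim therefore holds for the process with half the stated tolerance.

Now concatenate independent stretches of the process, each of length $\lfloor\sqrt n\rfloor$, to obtain a series with $n$ windows. The alphabet is finite, and the fraction of segments that cross a junction tends to zero. By the law of large numbers, the empirical laws of windows and segments converge in probability, in total variation, to those of the process. Choose realizations along which they converge.

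Empirical $L_1$, $L_2$ and $L_q$ norms of filter outputs then converge uniformly over unit filters. Since $|(-\theta,1)|\le2(1+|c|)$, homogeneity gives the residual estimate for large $n$. The right side of (1) is bounded away from zero on unit filters, so (1) also holds once the constant in Lemma 4 is doubled. There are finitely many instances, so one $n$ serves them all. ∎

### B.4 ACCURATE FORECASTERS REVEAL A COLUMN

Split $c$ into its key part $\sqrt m\,V$, with $V\in\mathbb C^{mC}$, and its remaining part $c_J$. Let $F(V,c_J)$ be the sum of $\mathbb E|Y-\widehat Y(c)|$ over the two clients. Let $e_j$ be the unit vector at client 2's index, and put $F_0=F(0,e_j)$.

**Lemma 6 (Shape of the reduced risk).** *For all $V$ and $c_J$,*
$$F(V,c_J)-F_0\ge-\kappa\alpha\,\overline M_j^\top\operatorname{Re}V+\tfrac12\big(|V|/3-B\big)_++|c_J-e_j|.\tag{13}$$
*Moreover, $F(\overline M_j,e_j)-F_0\le-\frac34\kappa\alpha$.*

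*Proof.* For any complex array $z$, Szarek's inequality gives
$$\mathbb E\Big|\sum g_{k\nu}\operatorname{Re}(z_{k\nu}e^{\mathrm i\psi_k})\Big|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum\big(\operatorname{Re}z_{k\nu}e^{\mathrm i\psi_k}\big)^2\Big)^{1/2}\ge\frac{|z|}3.\tag{14}$$
The last step holds because the inner sum is at most $|z|^2$ and has mean $|z|^2/2$.

*Selecting the column.* For client 2, averaging over $D$ gives
$$\tfrac23|\chi_0-\widehat Y|+\tfrac13|2\chi_0+\widehat Y|\ge|\chi_0|+\tfrac13|\widehat Y-\chi_0|.$$
At $c_J=e_j$ we have $\widehat Y=\chi_0$, and equality holds. By (14), this client's risk exceeds its value at $e_j$ by at least $\frac{18}9|c_J-e_j|$.

Client 1's amplitudes on $J$ are at most 2 and vanish with probability $1/2$. Its risk is therefore 1-Lipschitz in $c_J$. Hence
$$F(V,c_J)\ge F(V,e_j)+|c_J-e_j|.$$
We may now set $c_J=e_j$. Only client 1's risk depends on $V$.

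*Regime $0$.* The conditional risk is $\mathbb E\max\{B,|\widehat Y|\}$. By Jensen's inequality and (14), it exceeds $B$ by at least $(|V|/3-B)_+$. At $V=\overline M_j$, Hoeffding's inequality bounds the excess above by
$$\int_B^\infty2e^{-t^2/2}\,dt\le2e^{-B^2/2}=2\alpha^{3/2}.$$

*Regime $k\ge1$.* Let $D$ be uniform on $(1,1,-2)$, and let $\psi$ be an independent uniform phase. Define the convex function
$$\Psi_s(z)=\mathbb E\,|D-a(s)\cos\psi-z|.$$
Since $1\le a(s)\le2$,
$$\Psi_s'(0)=-\mathbb E\operatorname{sgn}\big(D-a(s)\cos\psi\big)=-\frac13\Big(\frac4\pi\arcsin\frac1{a(s)}-1\Big)=-\frac s9.$$
An interval of length $l$ contains $\cos\psi$ with probability at most $\sqrt{l/2}$. Consequently
$$0\le\Psi_s(z)-\Psi_s(0)+\frac{sz}9\le2|z|\Pr\big(|D-a(s)\cos\psi|\le|z|\big)\le2|z|^{3/2}.\tag{15}$$

Multiply the residual by $\chi_0=\operatorname{sgn}\cos\psi_k$. The phase at index $j$ is independent of $(g_k,\psi_k)$, so the conditional risk is $\mathbb E\Psi_s(z)$ with
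$$s=\operatorname{sgn}(M_{j,k}^\top g_k),\qquad z=\alpha\sqrt m\,\chi_0\operatorname{Re}\big(V_k^\top g_k\,e^{\mathrm i\psi_k}\big).$$
We have $\mathbb E[\chi_0e^{\mathrm i\psi_k}]=2/\pi$. By symmetry, $\mathbb E[s\,g_k]=\mu M_{j,k}/\sqrt C$. Summing the linear terms $-\mathbb E[sz]/9$ with regime probabilities $1/(2m)$ therefore gives
$$-\frac1{2m}\sum_{k=1}^m\frac{2\mu\alpha\sqrt m}{9\pi\sqrt C}\,M_{j,k}^\top\operatorname{Re}V_k=-\kappa\alpha\,\overline M_j^\top\operatorname{Re}V.$$
The left inequality of (15) now proves (13).

At $V=\overline M_j$ we have $\mathbb Ez^2\le\alpha^2$. The right inequality of (15) and the bound for regime $0$ give
$$F(\overline M_j,e_j)-F_0\le-\kappa\alpha+2\alpha^{3/2}\le-\tfrac34\kappa\alpha.\qquad∎$$

Let $R$ be the equally weighted MAE of the two finite series. Let $\theta^*$ be the forecaster with $V=\overline M_j$ and $c_J=e_j$. For any $\theta$, let $V^\circ(\theta)$ be the projection of $\operatorname{Re}V$ onto the Euclidean ball of radius $3B$.

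**Lemma 7 (Decoding).** *We have $S(\theta^*)\le\sigma:=5B\gamma\delta$. For every $\theta$,*
$$\frac2{\gamma\delta}\big(R(\theta)-R(\theta^*)\big)\ge\kappa\alpha\Big(\frac12-\overline M_j^\top V^\circ(\theta)\Big).$$

*Proof.* At $\theta^*$, client 1's reduced residual has $L_2$ norm at most $\max\{B+1,5\}$. Client 2's has norm $18\sqrt{3/2}$. Both are at most $4B$. Also $\eta(1+|c|)\le1$ at $\theta^*$. Lemma 5 and (12) give $S(\theta^*)\le\gamma\delta(4B+2)\le\sigma$.

For general $\theta$, put $E=(|V|/3-B)_+$. Then
$$|c|\le1+3\sqrt m\,(B+E)+|c_J-e_j|.$$
By Lemma 5 and the choice of $\eta$,
$$\Big|\frac{2R(\theta)}{\gamma\delta}-F(V,c_J)\Big|\le2\eta(1+|c|)\le\frac{\kappa\alpha}8+\frac E4+|c_J-e_j|.$$
We also have $\overline M_j^\top\operatorname{Re}V\le\overline M_j^\top V^\circ+3E$ and $3\kappa\alpha\le1/4$. Lemma 6 thus yields
$$\frac{2R(\theta)}{\gamma\delta}-F_0\ge-\kappa\alpha\,\overline M_j^\top V^\circ-\frac{\kappa\alpha}8,\qquad\frac{2R(\theta^*)}{\gamma\delta}-F_0\le-\frac{5\kappa\alpha}8.$$
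Subtracting proves the claim. ∎

### B.5 PROOF OF THE LOWER BOUND

*Proof of Theorem 2.* Let $c_q$ be the constant of Lemma 5, and take $K_0=2c_q$. Choose
$$\alpha=3200\,\varepsilon\sqrt{\ln(1/\varepsilon)},\qquad m=\Big\lfloor\min\big\{L/4,\ \big(K/(2c_q\alpha)\big)^p\big\}\Big\rfloor.$$
For small enough $\varepsilon_0$, we have $\varepsilon\le\alpha\le320^{-2}$ and $m\ge1$. The hard series then satisfy Assumption 1 with constant $K$. The precision requirement of Section B.1 holds when $b\ge c_0\log(L/\varepsilon)$ and $c_0$ is large enough. Finally, $B^2\le3\ln(1/\varepsilon)$, so $10\varepsilon B\le\kappa\alpha/4$.

The scale $\sigma$ in Lemma 7 is the same for all instances. An accurate protocol satisfies $\mathbb ER(\widehat\theta)\le R(\theta^*)+\varepsilon\sigma$. So does a protocol with relative error $\varepsilon$, because $\min R\le R(\theta^*)\le S(\theta^*)\le\sigma$. In both cases Lemma 7 gives
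$$\mathbb E\,\overline M_j^\top V^\circ(\widehat\theta)\ge\tfrac14\qquad\text{for all }M\text{ and }j.\tag{16}$$

Draw $M$ uniformly. Let $W$ consist of client 1's message and all random bits except that client's private ones. The joint law of $(M,W)$ does not depend on $j$. For each fixed $j$, the vector $V^\circ(\widehat\theta)$ is a function of $W$.

Under the product of the laws of $M_j$ and $W$, the bound $|V^\circ|\le3B$ gives
$$\mathbb E\exp\big(t\,\overline M_j^\top V^\circ\big)\le\exp\Big(\frac{9B^2t^2}{2mC}\Big).$$
Apply the variational inequality $\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\ge\mathbb E_{\mathsf P}f-\ln\mathbb E_{\mathsf Q}e^f$ to the joint law and the product law. By (16), the mutual information in nats satisfies
$$I(M_j;W)\ge\sup_{t>0}\Big(\frac t4-\frac{9B^2t^2}{2mC}\Big)=\frac{mC}{288B^2}.$$

The columns of $M$ are independent, and the random bits are independent of $M$. The length of client 1's message is therefore at least
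$$I(M;W)\ge\sum_{j\in J}I(M_j;W)\ge\frac{C^2Lm}{1152B^2}.$$
Substituting the values of $m$ and $\alpha$ and using $B^2\le3\ln(1/\varepsilon)$ proves the theorem. ∎
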